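# Global optimization of rational functions: semidefinite relaxations with a prescribed rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semidefinite programming hierarchy of Jibetean and de Klerk for minimizing a rational function $p/q$ on a compact semi-algebraic set. Their convergence theorem assumes that $p$ and $q$ have no common zero on the set, and recent results then bound the error at level $r$ by $O(\log^4 r/r^2)$. We show that no bound survives without this assumption, even when the hierarchy converges to the minimum.

For every positive nonincreasing sequence $\eta_r\to0$ with $\eta_r=O(\eta_{2r})$, we construct a rational function with real coefficients whose error is $\Theta(\eta_r)$. The degree and dimension are bounded independently of the sequence. The feasible set may be a cube of fixed large dimension with its standard description. It may also be a five-dimensional ball with a nonstandard description, on which $p$ and $q$ have only one common zero. On the same instances, the hierarchy based on Schmüdgen's theorem is exact at a finite level.

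For rational coefficients, with dimension and degree unrestricted, we show that the finite limits of the hierarchy are exactly the left computably enumerable real numbers.

## 1. Introduction

This paper concerns the quality of semidefinite programming (SDP) bounds for
$$p^*:=\inf_{x\in S,\ q(x)\neq0}\frac{p(x)}{q(x)},\qquad S:=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_J(x)\ge0\},\tag{1}$$
where $p$ and $q$ are relatively prime real polynomials and $q\ge0$ on $S$.

Let $\mathcal Q_r$ be the set of polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which every $\sigma_j$ is a sum of squares (s.o.s.) of degree at most $2r$, and let $\mathcal Q:=\bigcup_r\mathcal Q_r$. Extending the method of Lasserre [10], Jibetean and de Klerk [9] introduced the bounds
$$p^{(r)}:=\sup\{\alpha: p-\alpha q\in\mathcal Q_r\}\le p^*.\tag{2}$$
They proved that $p^{(r)}\to p^*$ under three assumptions [9, Theorem 9].

**Assumption 1.** *$\mathcal Q$ contains a polynomial $f$ for which $\{x:f(x)\ge0\}$ is compact.*

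**Assumption 2.** *$S$ is the closure of a connected open set.*

**Assumption 3.** *No point of $S$ is a zero of both $p$ and $q$.*

The first two assumptions concern only the constraints. We ask how much of the theory extends beyond the third.

### 1.1. Known convergence results

*No common zeros.* Let $f\ge0$ on $S$, and let Assumption 1 hold. Taveira Blomenhofer et al. [19] and Zhao and Gan [20] show that $f+\eta\in\mathcal Q_r$ with $\eta=O(\log^4r/r^2)$, and that this order is optimal. On the cube the optimal order is $r^{-4}$ [19]. Earlier lower bounds are due to Stengle [18] and to Baldi and Slot [2].

Under Assumptions 1–3, and for finite $p^*$, these rates carry over to (2). Take $f=p-p^*q$. Then $f+q>0$ on $S$, so $f+q-\mu\in\mathcal Q$ for some $\mu>0$ by Putinar's theorem. Adding $\frac\eta\mu(f+q-\mu)$ to $f+\eta$ gives $p^*-p^{(r)}\le\eta/\mu$ for large $r$. Rates for sums of rational functions are studied by Guo, Wang and Zheng [6].

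*Common zeros.* Nie, Demmel and Gu [12] point out that convergence can fail without Assumption 3. They also show that it persists in some cases with finitely many common zeros, for instance on a disc in the plane.

*Slow convergence.* There are families of polynomial problems whose level of exactness is unbounded; see Henrion and Safey El Din [7]. Each single member still obeys the rate above. Gribling, Klep and Kumar [5] obtain arbitrarily slow polynomial rates for a different scheme, the hierarchy of upper bounds on $\mathbb R^n$.

Our aim is to show that, for a single fixed instance of (1), the error of (2) can be prescribed. Every positive nonincreasing sequence $\eta_r\to0$ with $\eta_r=O(\eta_{2r})$ occurs up to constant factors. This includes $r^{-s}$ for every real $s>0$, as well as $1/\log r$ and sequences that decay more slowly than any computable one. The result is an analogue of Bernstein's lethargy theorem [3], which prescribes the errors of best polynomial approximation of a continuous function. Bernstein chooses his function from an infinite-dimensional space, whereas our instances on the cube depend on two real parameters.

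### 1.2. Outline of this paper

In Section 2 we introduce linear systems with s.o.s. unknowns and put them in a normal form. In Section 3 we show that (2) reproduces such systems, with control of the degrees. We do this on a cube, and on a ball where Assumption 3 fails at one point only. In Section 4 we apply this to an extremal problem for univariate polynomials and obtain the main result, Theorem 4. In Section 5 we determine the possible limits of (2) when the coefficients are rational.

### 1.3. Notation

- $x^\beta:=x_1^{\beta_1}\cdots x_n^{\beta_n}$ and $|\beta|:=\sum_i\beta_i$ for $\beta\in\mathbb N^n$, where $0\in\mathbb N$.
- $\|f\|:=\sum_\beta|f_\beta|2^{|\beta|}$ for $f=\sum_\beta f_\beta x^\beta$. One has $\|fh\|\le\|f\|\,\|h\|$, and $|f|\le\|f\|$ on $[-1,1]^n$.
- $\mathcal T$ is the preordering generated by the $g_j$, that is, the set of sums of products of elements of $\mathcal Q$. Using it in (2) gives the hierarchy based on Schmüdgen's theorem [16]; see [9, Remark 3].
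- *Putinar's theorem* [14] states that, under Assumption 1, every polynomial that is positive on $S$ lies in $\mathcal Q$.
- Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the instance.

## 2. Problem reformulation

It is easier to design linear equations than rational functions, so we work with the following intermediate problem.

**Definition 1.** An *s.o.s. system* in $x=(x_1,\dots,x_k)$, $k\ge1$, is given by vectors $a_1,\dots,a_m,b,c\in\mathbb R[x]^\ell$ and sets $I_1,\dots,I_m\subseteq\{1,\dots,k\}$. A *solution* for $\varepsilon\in[0,1]$ is a tuple of s.o.s. polynomials with
$$\sum_{i=1}^m\sigma_ia_i=b+\varepsilon c,\qquad \sigma_i\in\mathbb R[x_j:j\in I_i].\tag{3}$$
Its *degree* is $\max_i\deg\sigma_i$. Its *size* is the least integer $d\ge1$ such that $\deg\sigma_i\le d$ and $\|\sigma_i\|\le2^d$ for all $i$.

We also allow *free* unknowns, meaning arbitrary polynomials in prescribed variables. Each stands for a difference of two s.o.s. unknowns. Since $h=\frac14(h+1)^2-\frac14(h-1)^2$, this replacement at most doubles the size.

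**Assumption 4.** *System (3) is solvable for $\varepsilon=1$ and for some $\varepsilon<1$.*

**Definition 2.** An instance of (1) *realizes* (3) if the following hold for some integer $C$. In (R2) and (R3), $\delta\ge0$ is arbitrary and $\varepsilon=\delta/(1+\delta)$.

- **(R1)** Assumptions 1 and 2 hold, $p$ and $q$ are relatively prime, $q\ge0$ on $S$, the infimum $p^*=0$ is attained, and $p\in\mathcal T$.
- **(R2)** If $p+\delta q\in\mathcal Q_r$, then (3) has a solution for $\varepsilon$ of degree at most $2r$.
- **(R3)** If (3) has a solution for $\varepsilon$ of size $d$, then $p+\delta q\in\mathcal Q_{Cd}$.

For such an instance the Schmüdgen hierarchy is exact at a finite level, and
$$p^*-p^{(r)}=\inf\{\delta\ge0:p+\delta q\in\mathcal Q_r\}.\tag{4}$$

We need a quantitative form of a standard fact; compare [20, Lemma 3.1].

**Lemma 1.** *Let $f\in\mathbb R[x_j:j\in I]$ have degree at most $d$ and $\|f\|\le K$. Then*
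$$K-f=\tau+\sum_{j\in I}(1-x_j^2)\tau_j,$$
*where $\tau$ and the $\tau_j$ are s.o.s. of degree at most $d+1$ whose norms sum to at most $4K$.*

*Proof.* For a monomial $x^\gamma=x_{j_1}\cdots x_{j_t}$ one has
$$1-x^{2\gamma}=\sum_{i=1}^t(x_{j_1}\cdots x_{j_{i-1}})^2(1-x_{j_i}^2),$$
and the multipliers have total norm at most $4^{|\gamma|}/3$. Given $\beta$, write $\beta=\gamma+\gamma'$ with $0\le|\gamma|-|\gamma'|\le1$. Then
$$1\pm x^\beta=\tfrac12(x^\gamma\pm x^{\gamma'})^2+\tfrac12(1-x^{2\gamma})+\tfrac12(1-x^{2\gamma'}).$$
The resulting multipliers have degree at most $|\beta|+1$. Their total norm is at most $2^{|\beta|}+\frac23(4^{|\gamma|}+4^{|\gamma'|})\le3\cdot2^{|\beta|}$. Now use
$$K-f=\Big(K-\sum_\beta|f_\beta|\Big)+\sum_\beta|f_\beta|\big(1-\operatorname{sign}(f_\beta)x^\beta\big).\qquad\square$$

The next lemma removes the sets $I_i$ and makes the solutions uniformly bounded. It uses one more variable $x_0$, and we write $X:=(x_0,\dots,x_k)$.

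**Lemma 2.** *Under Assumption 4 there are a positive integer $K$ and an equation*
$$\sum_{i=1}^Ms_i\bar a_i=\bar b+\varepsilon\bar c,\tag{5}$$
*with vectors $\bar a_i,\bar b,\bar c\in\mathbb R[X]^{L+1}$ indexed by $0,\dots,L$, such that:*

1. *The zeroth entry of each $\bar a_i$ is $1$ or some $1-x_j^2$. The zeroth entry of $\bar b$ is a positive constant.*
2. *If (5) holds with s.o.s. $s_i\in\mathbb R[X]$ of degree at most $d$, then (3) has a solution for $\varepsilon$ of degree at most $d$.*
3. *If (3) has a solution for $\varepsilon$ of size $d$, then (5) holds with s.o.s. $s_i$ of degree at most $4d$ and $\sum_i\|s_i\|\le K$.*
4. *For $\varepsilon=0$, equation (5) holds with polynomials $s_i$ such that $\sum_i\|s_i\|\le K$ and each $s_i$ is either zero or positive on $[-1,1]^{k+1}$.*

*If (3) has rational coefficients, then so does (5).*

*Proof.* Let $\omega:=1-x_0^2/16$, $m':=2m+2$ and $K:=10m'$. Put $I_i:=\emptyset$ for $m<i\le m'$. Consider the equations
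$$\sum_{i=1}^m(s_i-\omega s_{m+i})a_i+\omega s_{2m+1}b+\omega s_{2m+2}c=b+\varepsilon c,\tag{6}$$
$$s_i+\tau_i+\sum_{j\in I_i\cup\{0\}}(1-x_j^2)\tau_{ij}=2\qquad(i=1,\dots,m').\tag{7}$$
These form rows $1,\dots,L$ of (5), with the $\tau_i$ and $\tau_{ij}$ listed as $s_{m'+1},\dots,s_M$. Row $0$ is the sum of the equations (7). This gives part 1.

For part 2, equation (7) shows that $0\le s_i\le2$ whenever $|x_j|\le1$ for all $j\in I_i\cup\{0\}$. A bounded polynomial is constant, so $s_i$ does not depend on the other variables. Substituting $x_0=4$ in (6) now gives a solution of (3).

For the remaining parts, put
$$\mu:=(x_0/4)^{2d},\qquad\nu:=\sum_{l=0}^{d-1}(x_0/4)^{2l}.$$
Then $\omega\nu=1-\mu$, $\|\mu\|=4^{-d}$ and $\|\nu\|\le4/3$.

For part 3, take
$$s_i=\mu\sigma_i,\quad s_{m+i}=0\quad(i\le m),\qquad s_{2m+1}=\nu,\quad s_{2m+2}=\varepsilon\nu.$$
These s.o.s. polynomials satisfy (6), and have degree at most $3d$ and norm at most $2$. Lemma 1 supplies the $\tau_i$ and $\tau_{ij}$, with total norm at most $8$ for each $i$.

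For part 4, an affine combination of solutions for two different values of $\varepsilon$ gives polynomials $\sigma_i^*$ with $\sum_i\sigma_i^*a_i=b$. Choose $d$ so large that $\|\mu\sigma_i^*\|\le1/2$ for all $i$, and take
$$s_i=\omega+\mu\sigma_i^*,\quad s_{m+i}=1\quad(i\le m),\qquad s_{2m+1}=\nu,\quad s_{2m+2}=0.$$
These satisfy (6) and have norm at most $7/4$. All but the last are positive on $[-1,1]^{k+1}$. Finally take $\tau_i=2-s_i$ and $\tau_{ij}=0$. $\square$

## 3. S.o.s. systems vs. rational functions

### 3.1. The cube

The *standard description* of $[-1,1]^n$ consists of the polynomials $1-x_j^2$. It is known that $(1-x_1^2)(1-x_2^2)\notin\mathcal Q$ for this description; see [2]. The reason is that a certificate for a polynomial vanishing on a facet has very little freedom there. We use the same rigidity along a subvariety of a facet.

**Theorem 1.** *Every s.o.s. system that meets Assumption 4 is realized on the cube of dimension $k+L+M+3$ with its standard description. If the system has rational coefficients, then so do $p$ and $q$.*

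*Proof.* The variables are $X$, $y=(y_0,\dots,y_L)$, $z=(z_1,\dots,z_M)$ and $w$. Put
$$g:=1-w^2,\qquad H_i:=\bar a_i(X)^Ty-z_i^2,\qquad F_\varepsilon:=(\bar b(X)+\varepsilon\bar c(X))^Ty,$$
and define
$$P_\varepsilon:=\sum_{i=1}^MH_i^2+2gF_\varepsilon+K^2g^2,\qquad p:=w^2P_0,\qquad q:=w^2P_1+g^2.$$
For $\varepsilon=\delta/(1+\delta)$ we have
$$p+\delta q=(1+\delta)w^2P_\varepsilon+\delta g^2.\tag{8}$$

*Proof of (R3).* If polynomials $s_i$ satisfy (5), then $F_\varepsilon=\sum_is_i(H_i+z_i^2)$, and therefore
$$P_\varepsilon=\sum_i(H_i+gs_i)^2+2g\sum_is_iz_i^2+g^2\Big(K^2-\sum_is_i^2\Big).\tag{9}$$
Take the $s_i$ from part 3 of Lemma 2. Since $\|\sum_is_i^2\|\le K^2$, Lemma 1 applies to the last bracket. Hence $P_\varepsilon\in\mathcal Q_{O(d)}$, and (8) gives (R3).

*Proof of (R1).* Assumptions 1 and 2 hold for the cube. The preceding argument with $\varepsilon=1$ gives $q\in\mathcal Q$. The $s_i$ from part 4 of Lemma 2 lie in $\mathcal Q$ by Putinar's theorem, so (9) gives $p\in\mathcal T$. At $w=0$ we have $p=0$ and $q=1$. Thus $p^*=0$ is attained.

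A common irreducible factor of $p$ and $q$ cannot be $w$, so it divides $P_0$. It also divides $q-p$, which is nonzero and does not involve $z$. The factor is therefore free of $z$, and it divides the coefficient of $z_1^4$ in $P_0$. That coefficient is $1$, so no such factor exists.

*Proof of (R2).* Write $\zeta=(X,y,z)$, and suppose that
$$p+\delta q=\tau_0+\sum_{j\ge1}(1-\zeta_j^2)\tau_j+g\tau\tag{10}$$
with s.o.s. multipliers of degree at most $2r$. Let $V$ be the set of points $\zeta$ of the open cube at which all $H_i$ vanish.

Fix $\zeta\in V$. The left side of (10) vanishes at $w=1$, so $\tau_0$ and all $\tau_j$ vanish at $(\zeta,1)$. As they are nonnegative, their derivatives vanish there too. Differentiating (10) with respect to $w$ at $w=1$ gives $\tau(\zeta,1)=2(1+\delta)F_\varepsilon(\zeta)$. Hence there are polynomials $h_l$ of degree at most $r$ with
$$F_\varepsilon(X,y)=\sum_lh_l(X,y,z)^2\quad\text{on }V.$$

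Let $U$ be the open set of all $(X,y)$ with $X\in(-1,1)^{k+1}$ and $\bar a_i(X)^Ty>0$ for every $i$. By part 1 of Lemma 2 it contains the points with $y=(1,0,\dots,0)$, so it is nonempty. Take $(X,y)\in U$ and $z_i=\pm(\bar a_i(X)^Ty)^{1/2}$, with any signs. For small $|t|$ the point $(X,t^2y,tz)$ lies in $V$, so
$$t^2F_\varepsilon(X,y)=\sum_lh_l(X,t^2y,tz)^2.$$
Setting $t=0$ shows that $h_l(X,0,0)=0$. Comparing coefficients of $t^2$ then gives
$$F_\varepsilon(X,y)=\sum_l\Big(\sum_ih_{li}(X)z_i\Big)^2,\qquad h_{li}(X):=\frac{\partial h_l}{\partial z_i}(X,0,0).$$
Averaging over the signs removes the mixed terms. With $s_i:=\sum_lh_{li}^2$ we obtain $F_\varepsilon=\sum_is_i\,\bar a_i^Ty$ on $U$, and hence identically. This is (5), and part 2 of Lemma 2 completes the proof. $\square$

### 3.2. The ball with one common zero

In Theorem 1 the polynomials $p$ and $q$ have infinitely many common zeros in $S$. One common zero is enough if we may choose the description of $S$.

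We use the variables $X$ and two scalars $z,w$, and write $|X|^2:=\sum_jx_j^2$. For $0<\rho\le1$ let
$$\phi:=\rho w-w^2-z^2-|X|^2,\qquad\mathbf B:=\{\phi\ge0\}\subset\mathbb R^{k+3}.$$
This is a ball of diameter $\rho$ that meets the hyperplane $w=0$ only at the origin. On $\mathbf B$ one has
$$w\ge0,\qquad|z|^3\le\rho^2w,\qquad|x_j|^3\le\rho^2w.\tag{11}$$
Define
$$g_1:=w+x_0^3,\quad g_2:=w+x_1^3,\quad g_3:=\phi\,(g_1g_2+\phi^4),\quad g_4:=1-w^2-z^2-|X|^2.$$
All four are nonnegative on $\mathbf B$. If $g_1,g_2\ge0$ and $\phi<0$, then $g_3<0$. So these polynomials describe $\mathbf B$, and $g_4$ ensures Assumption 1.

Constraints of the shape of $g_3$ also occur in the lower bounds of [19, 20]. The parity argument below is of the kind used by Jacobi and Prestel [8].

Give the variables $x_j$, $z$, $w$ the *weights* $0$, $1$, $3$, respectively. A *component* of a polynomial is the sum of its terms of one weight.

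**Lemma 3.** *Let $G=\sum_{j=0}^4\tau_jg_j$, where $g_0:=1$ and the $\tau_j$ are s.o.s. If $G\ne0$, then the lowest nonzero component of $G$ has even weight.*

*Proof.* The lowest component of a nonzero s.o.s. is an s.o.s. of even weight. Let $2t$ be the least weight occurring in any $\tau_j$, and let $\tau_j'$ be the component of $\tau_j$ of that weight. It suffices to show that
$$\sum_j\tau_j'\,g_j(X,0,0)\ne0.$$
Order monomials by total degree, and then lexicographically. The smallest term of a nonzero s.o.s. is a positive multiple of the square of a monomial. The smallest terms of $g_j(X,0,0)$, for $j=0,\dots,4$, are
$$1,\qquad x_0^3,\qquad x_1^3,\qquad-x_l^2x_0^3x_1^3,\qquad1$$
for some $l$. Consider the parities of the exponents of $x_0$ and $x_1$. They show that two nonzero summands can share their smallest monomial only for $j=0$ and $j=4$, and then both coefficients are positive. So the smallest monomial occurring in any summand does not cancel. $\square$

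**Theorem 2.** *Every s.o.s. system that meets Assumption 4 is realized by an instance in which $S$ is a ball in $\mathbb R^{k+3}$ and $q$ has exactly one zero in $S$. This point is also a zero of $p$. If the system has rational coefficients, then so do $p$, $q$ and the constraints.*

*Proof.* After appending a zero row to (5) if necessary, we may assume that $L$ is odd. For $v\in\mathbb R[X]^{L+1}$ put
$$[v]:=\sum_{j=0}^Lv_j(X)\,z^{3j}w^{L-j}.$$
The map $v\mapsto[v]$ is injective and $\mathbb R[X]$-linear, and all terms of $[v]$ have the odd weight $3L$.

By (11) and part 1 of Lemma 2, we have $[\bar a_i]\ge(1-O(\rho))w^L$ on $\mathbf B$ as $\rho\to0$. Fix a rational $\rho$ so small that every $[\bar a_i]$ is nonnegative on $\mathbf B$. We describe $S=\mathbf B$ by $g_1,\dots,g_4$ and the redundant constraints $[\bar a_i]\ge0$. Define
$$P_\varepsilon:=[\bar b+\varepsilon\bar c],\qquad p:=(2w-\rho)^2P_0,\qquad q:=(2w-\rho)^2P_1+w^{L+3}+z^{3L+11}.$$
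The last two terms of $q$ are squares, and for $\varepsilon=\delta/(1+\delta)$,
$$p+\delta q=(1+\delta)(2w-\rho)^2P_\varepsilon+\delta(w^{L+3}+z^{3L+11}).\tag{12}$$

Equation (5) says that $P_\varepsilon=\sum_is_i[\bar a_i]$. Part 3 of Lemma 2 therefore gives (R3), and also $P_1\in\mathcal Q$. Part 4 and Putinar's theorem give $p\in\mathcal T$. On $\mathbf B$ we have $q\ge w^{L+3}$, so the origin is the only zero of $q$ there, and $p$ also vanishes at the origin. At the centre of $\mathbf B$ we have $p=0<q$. Thus $p^*=0$ is attained, and $2w-\rho$ does not divide $q$.

The polynomial $P_0$ is nonzero and homogeneous with respect to the weights, so each of its factors is homogeneous too. If such a factor divides $q$, then it divides every component of $q$. These include $w^{L+3}$ and $z^{3L+11}$, so the factor is constant. This proves (R1).

For (R2), suppose that $p+\delta q=G+\sum_is_i[\bar a_i]$, with $G$ as in Lemma 3 and s.o.s. $s_i$ of degree at most $2r$. By (12), $G$ has no terms of weight below $3L$. By Lemma 3, it then has none of weight $3L$. Taking components of weight $3L$ gives
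$$(1+\delta)\rho^2[\bar b+\varepsilon\bar c]=\sum_is_i(X,0,0)[\bar a_i].$$
After division by $(1+\delta)\rho^2$ this is (5), and part 2 of Lemma 2 applies. $\square$

*Remark 1.* The nonzero $s_i$ in part 4 of Lemma 2 are positive at the origin, so they are squares of formal power series. In Theorem 2, therefore, $p+\delta q$ has a power series certificate at the origin for every $\delta\ge0$. The failures of convergence found below cannot be detected in the completed local ring at the common zero.

## 4. Real coefficients: prescribing the rate

### 4.1. A univariate extremal problem

Fix $\lambda>0$. Let $T(x):=4x^3-3x$, so that $T(\cos t)=\cos3t$, and let $T^i$ be its $i$-th iterate. Put
$$\Psi(x):=1+\lambda(1-x),\qquad R_j(x):=\prod_{i=0}^{j-1}\Psi(T^i(x)).$$
Up to normalization, $R_j(\cos t)$ is a Riesz product [21]. We have $R_j(1)=1$, and on $[-1,1]$,
$$R_j\le R_{j+1}=\Psi\cdot(R_j\circ T)\le(1+2\lambda)R_j.\tag{13}$$

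We ask how large $u(\xi)/u(1)$ can be for a polynomial $u$ of given degree with
$$0\le u\le\Psi\cdot(u\circ T)\quad\text{on }[-1,1].\tag{14}$$
By (13), $u=R_j$ is feasible. We will show that it is optimal up to a constant factor.

Write $\psi(t):=\Psi(\cos t)$ and $\Pi_j(t):=R_j(\cos t)=\prod_{i<j}\psi(3^it)$. Fix an integer $\kappa$ with $3^\kappa\ge1+2\lambda$.

**Lemma 4.** *For all $j\ge0$ and all real $t,t'$,*
$$\Pi_j(t)\le e^{3\lambda/2}\big(1+3^j|t-t'|\big)^\kappa\,\Pi_j(t').$$

*Proof.* The function $\log\psi$ is $\lambda$-Lipschitz. So the indices $i<j$ with $3^i|t-t'|\le1$ contribute at most $e^{3\lambda/2}$ to $\Pi_j(t)/\Pi_j(t')$. If there are $N$ other indices, then $3^N\le1+3^j|t-t'|$. Each of them contributes at most $1+2\lambda\le3^\kappa$. $\square$

**Lemma 5.** *There is a constant $C_\lambda$ such that every polynomial $u$ of degree at most $3^j$ that satisfies (14) has*
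$$u(\xi)\le C_\lambda R_j(\xi)\,u(1)\qquad\text{for all }\xi\in[-1,1].$$

*Proof.* Let $N:=3^j$ and $\xi=\cos\theta$. The normalized Dirichlet kernel
$$D(t):=\frac{\sin(Nt/2)}{N\sin(t/2)}$$
is a trigonometric polynomial of degree $(N-1)/2$. It satisfies $D(0)=1$ and $(1+N|t|)|D(t)|\le1+\pi$ for $|t|\le\pi$. Put
$$W(t):=u(\cos t)\,D(t-\theta)^\kappa.$$
This trigonometric polynomial has degree at most $(1+\kappa)N$, and $W(\theta)=u(\xi)$.

Fix an integer $l$ with $3^l\ge2\pi(1+\kappa)$, and let $\Gamma:=2\pi3^{-j-l}\mathbb Z$. For $t\in\Gamma$ we have $T^{j+l}(\cos t)=1$. Iterating (14) therefore gives
$$0\le u(\cos t)\le\Pi_{j+l}(t)u(1)\le(1+2\lambda)^l\,\Pi_j(t)u(1).$$
By periodicity we may assume $|t-\theta|\le\pi$. Lemma 4 then yields
$$\max_\Gamma|W|\le(1+2\lambda)^le^{3\lambda/2}(1+\pi)^\kappa\,\Pi_j(\theta)u(1).$$

Bernstein's inequality [21] gives $\max|W'|\le(1+\kappa)N\max|W|$. Every real number is within $\pi3^{-j-l}$ of $\Gamma$, so
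$$\max|W|\le\max_\Gamma|W|+\tfrac12\max|W|.$$
Hence $u(\xi)\le2\max_\Gamma|W|$, as required. $\square$

The growth of $R_j(\cos\theta)$ can be steered through the ternary digits of $\theta/2\pi$.

**Lemma 6.** *Let $G_0=1$ and $G_j\le G_{j+1}\le\lambda G_j$ for all $j$. Then $R_j(\xi)=\Theta(G_j)$ for some $\xi\in[-1,1]$.*

*Proof.* We choose digits $d_1,d_2,\ldots\in\{0,1\}$ in turn. Put $\theta_j:=2\pi\sum_{i\le j}d_i3^{-i}$ and $A_j:=\Pi_j(\theta_j)$. Then $A_0=1$ and
$$A_{j+1}=\Pi_j(\theta_{j+1})\,\psi(2\pi d_{j+1}/3).$$
If $d_{j+1}=0$, then $A_{j+1}=A_j$.

Suppose that $d_{j+1}=1$. For $i<j$, the residues of $3^i\theta_j$ and $3^i\theta_{j+1}$ modulo $2\pi$ lie in $[0,\pi]$, and the second is the larger. Since $\psi$ increases on $[0,\pi]$, we get $\Pi_j(\theta_{j+1})\ge A_j$. Using $\psi(2\pi/3)=1+3\lambda/2$ and Lemma 4, we find
$$\lambda A_j\le A_{j+1}\le CA_j,$$
where $C\ge1$ depends only on $\lambda$.

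Now take $d_{j+1}=1$ exactly when $A_j<G_{j+1}$. Induction gives $G_j\le A_j\le CG_j$ for all $j$. The limit $\theta$ of the $\theta_j$ satisfies $3^j|\theta-\theta_j|\le\pi$. By Lemma 4, $\Pi_j(\theta)=\Theta(A_j)$, so we may take $\xi=\cos\theta$. $\square$

### 4.2. The rate of convergence

For $\xi\in[-1,1)$ we now write the extremal problem as an s.o.s. system in two variables $x,y$. The unknowns are s.o.s. polynomials $\sigma_1,\dots,\sigma_4\in\mathbb R[x]$, a free polynomial $v\in\mathbb R[y]$, and free polynomials $h_1,\dots,h_4\in\mathbb R[x,y]$. With the abbreviation $u:=\sigma_1+(1-x^2)\sigma_2$, the equations are
$$\begin{aligned}
u(x)-v(y)+(x-y)h_1&=0,\\
\Psi(x)v(y)-u(x)-\sigma_3-(1-x^2)\sigma_4+(y-T(x))h_2&=0,\\
u(x)+(x-\xi)h_3&=1,\\
u(x)+(x-1)h_4&=\varepsilon.
\end{aligned}\tag{15}$$

**Lemma 7.** *In every solution of (15), the polynomial $u$ satisfies (14), $u(\xi)=1$ and $u(1)=\varepsilon$. For each $j\ge0$ there is a solution for $\varepsilon=1/R_j(\xi)$ of size $O(3^j)$. In particular, Assumption 4 holds.*

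*Proof.* For the first claim, substitute $y=x$, $y=T(x)$, $x=\xi$ and $x=1$ in the four equations, respectively.

For the second claim, take $u=v=R_j/R_j(\xi)$ and $N:=3^{j+1}$. By (13), both $u$ and $\Psi\cdot(u\circ T)-u$ take values in $[0,(1+2\lambda)^{j+1}]$ on $[-1,1]$. Both have degree at most $N$. By Fekete's theorem (see [13]), each can be written as $\sigma+(1-x^2)\sigma'$ with s.o.s. $\sigma,\sigma'$ of degree at most $2N$. This defines $\sigma_1,\dots,\sigma_4$.

These four polynomials are bounded by $\frac43(1+2\lambda)^{j+1}$ on $[-\frac12,\frac12]$. Expanding them in the Chebyshev polynomials of that interval shows that their norms are $2^{O(N)}$, and the same then holds for $u$.

The equations determine the $h_i$. Up to sign, and a factor $\Psi$ in $h_2$, each is a divided difference $(u(f)-u(f'))/(f-f')$ with fixed polynomials $f,f'$. So each has degree $O(N)$ and norm $2^{O(N)}$.

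The cases $j=0$ and $j=1$ give Assumption 4, since $R_1(\xi)>1$. $\square$

**Theorem 3.** *Let $\lambda>0$ and $\xi\in[-1,1)$. Every instance that realizes (15) satisfies*
$$p^*-p^{(r)}=\Theta\big(1/R_{\lfloor\log_3r\rfloor}(\xi)\big)\qquad(r\to\infty).$$

*Proof.* Let $j:=\lfloor\log_3r\rfloor$. Suppose that $p+\delta q\in\mathcal Q_r$ with $\delta\ge0$. By (R2) and Lemma 7, some $u$ of degree at most $2r+2\le3^{j+2}$ satisfies (14), $u(\xi)=1$ and $u(1)=\delta/(1+\delta)$. Lemma 5 gives
$$\delta\ge\frac1{C_\lambda R_{j+2}(\xi)}.$$

Conversely, by (R3) and Lemma 7 there is a constant $j_0$ such that, for $j>j_0$,
$$p+\delta q\in\mathcal Q_r\quad\text{with}\quad\delta=\frac1{R_{j-j_0}(\xi)-1}.$$
This $\delta$ is $O(1/R_{j-j_0}(\xi))$, because $R_{j-j_0}(\xi)\ge R_1(\xi)>1$. The theorem follows from (4) and (13). $\square$

For (15), the construction in Lemma 2 has $m=14$, $L=34$ and $M=112$. Theorem 1 thus produces $p$ and $q$ of degree at most $14$ in $151$ variables. Their coefficients are polynomials in $\lambda$ and $\xi$.

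*Example 1.* The point $\xi=-1$ is fixed by $T$, so $R_j(-1)=(1+2\lambda)^j$. The error is $\Theta(r^{-s})$ with $s=\log_3(1+2\lambda)$, which may be any positive number. For $\lambda=1/2$ all data are rational and the exponent is $\log_32$. $\square$

*Example 2.* Fix $\lambda=1$ and let $\xi$ vary. If $R_j(\xi)$ is bounded, then $T^j(\xi)\to1$. The fixed point $1$ is repelling, so this forces $T^j(\xi)=1$ for some $j$. Conversely, $R_j(\xi)$ is eventually constant for such $\xi$.

The hierarchy therefore fails to converge to $p^*$ exactly when $\xi=\cos(2\pi l/3^j)$ for some $l,j\in\mathbb N$. This set is countable and dense. It follows that the pairs $(p,q)$ of degree at most $14$ for which (2) converges to $p^*$ on $[-1,1]^{151}$ do not form a semi-algebraic set. $\square$

We arrive at the main result.

**Theorem 4.** *Let $\eta_1\ge\eta_2\ge\cdots>0$ satisfy $\eta_r\to0$ and $\eta_r=O(\eta_{2r})$. In each of the following settings there is an instance of (1), with real coefficients, such that*
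$$p^*-p^{(r)}=\Theta(\eta_r)\qquad(r\to\infty).$$

1. *$S=[-1,1]^{151}$ with its standard description, and $p,q$ have degree at most $14$.*
2. *$S$ is a ball in $\mathbb R^5$, described as in Theorem 2, and $p,q$ have exactly one common zero in $S$. The number of constraints and all degrees are bounded by an absolute constant.*

*In both settings Assumptions 1 and 2 hold, $p^*$ is attained, and the Schmüdgen hierarchy is exact at a finite level.*

*Proof.* Choose $\lambda$ with $\eta_r\le\lambda\eta_{3r}$ for all $r$. Apply Lemma 6 to $G_j:=\eta_1/\eta_{3^j}$ to obtain $\xi$. Since $R_j(\xi)\to\infty$, we have $\xi\ne1$. Realize (15) by Theorem 1 or Theorem 2. For $j=\lfloor\log_3r\rfloor$ we have $\eta_r\le\eta_{3^j}\le\lambda\eta_r$, so Theorem 3 gives the stated order. The last sentence of the theorem follows from (R1). $\square$

**Corollary 1.** *Let $\eta_r$ be any positive sequence tending to $0$. In each setting of Theorem 4 there is an instance with $p^{(r)}\to p^*$ and $p^*-p^{(r)}\ge\eta_r$ for all $r\ge1$.*

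*Proof.* The sequence $\eta_r':=\frac1r\sum_{i=1}^r\sup_{l\ge i}\eta_l$ is nonincreasing and tends to $0$. It satisfies $\eta_r\le\eta'_r\le2\eta'_{2r}$. Apply Theorem 4 to $\eta'_r$, and multiply $p$ by a sufficiently large constant. $\square$

## 5. Rational coefficients: prescribing the limit

Theorem 4 stores the rate in the digits of a real number. With rational coefficients we can store a computable sequence in a Diophantine equation instead. We use two known results.

- Every computably enumerable subset of $\mathbb N^3$ is the projection of the set of zeros, in natural numbers, of a polynomial with integer coefficients (Davis, Putnam, Robinson and Matiyasevich; see [11]).
- Every vertex of the Newton polytope of a nonnegative polynomial has even coordinates and a positive coefficient (see Reznick [15]).

The device of substituting Euler operators into a Diophantine equation comes from undecidability proofs for differential equations [1, 4].

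**Theorem 5.** *Let $\eta_1\ge\eta_2\ge\cdots\ge0$ be a computable sequence of rational numbers. There is an instance of (1) with rational coefficients that satisfies (R1) and*
$$p^*-p^{(r)}\ge\eta_r\quad(r\ge1),\qquad\lim_{r\to\infty}\big(p^*-p^{(r)}\big)=\lim_{r\to\infty}\eta_r.$$
*One may take $S$ to be a cube with its standard description, or a ball as in Theorem 2 with one common zero. The dimension and degrees may depend on the sequence.*

*Proof.* Put $\varepsilon_0:=1$ and $\varepsilon_r:=\eta_r/(1+\eta_r)$. The set
$$\{(\beta_1,\beta_2,\beta_3)\in\mathbb N^3:\ \beta_2\ge1,\ \beta_1=\varepsilon_{\beta_3}\beta_2\}$$
is computable. It is therefore the projection of the zeros in $\mathbb N^{N-1}$ of some $E_0\in\mathbb Z[t_1,\dots,t_{N-1}]$. Let
$$E:=E_0^2+(t_N-t_1^2-\dots-t_{N-1}^2)^2,$$
and let $Z$ be the set of zeros of $E$ in $\mathbb N^N$. With $\vartheta_i:=\frac12x_i\,\partial/\partial x_i$ and $\mathbf 1:=(1,\dots,1)$, consider s.o.s. polynomials $u\in\mathbb R[x_1,\dots,x_N]$ such that
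$$E(\vartheta_1,\dots,\vartheta_N)u=0,\qquad(\vartheta_2u)(\mathbf 1)=1,\qquad(\vartheta_1u)(\mathbf 1)=\varepsilon.\tag{16}$$

The first operator multiplies $x^\gamma$ by $E(\gamma/2)$. So every exponent $\gamma$ of $u$ satisfies $E(\gamma/2)=0$. In particular all exponents lie on a paraboloid, and each is a vertex of the Newton polytope. Hence
$$u=\sum_{\beta\in Z}u_\beta x^{2\beta},\qquad u_\beta\ge0.$$
The other two conditions become $\sum_\beta u_\beta\beta_2=1$ and $\varepsilon=\sum_\beta u_\beta\beta_2\,\varepsilon_{\beta_3}$. If $\deg u\le2r$, then only $\beta_3\le r$ occurs, so $\varepsilon\ge\varepsilon_r$. Conversely, every value $\varepsilon_r$ is attained by $u=x^{2\beta}/\beta_2$, for any $\beta\in Z$ with $\beta_3=r$.

It remains to write (16) as an s.o.s. system. We use $2N$ variables $(x,y)$ and put $s:=\deg E$. Take an s.o.s. unknown $u\in\mathbb R[y]$ and free unknowns $v_\gamma\in\mathbb R[x]$ and $h_\gamma\in\mathbb R[x,y]$, subject to
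$$u(y)=\sum_{|\gamma|\le s}v_\gamma(x)(y-x)^\gamma+\sum_{|\gamma|=s+1}h_\gamma(x,y)(y-x)^\gamma.$$
By Taylor's formula, suitable $h_\gamma$ exist exactly when $v_\gamma=\partial^\gamma u/\gamma!$ for all $|\gamma|\le s$. The three differential expressions in (16) are thus linear combinations of the $v_\gamma$ with coefficients in $\mathbb Q[x]$. A condition $f(\mathbf 1)=t$ is written as $f+\sum_i(x_i-1)f_i=t$ with free $f_i\in\mathbb R[x]$.

The resulting system has rational coefficients. It meets Assumption 4, since $\varepsilon_0=1$ and $\varepsilon_1<1$ are attained. Realize it by Theorem 1 or Theorem 2. By (R2), $p+\delta q\in\mathcal Q_r$ implies $\delta\ge\eta_r$. By (R3), $p+\eta_rq\in\mathcal Q$ for every $r$. Now apply (4). $\square$

A real number is *left computably enumerable* if it is the limit of a computable nondecreasing sequence of rationals.

**Corollary 2.** *A real number equals $\lim_rp^{(r)}$ for some instance of (1) with rational coefficients if and only if it is left computably enumerable. The same holds if $S$ is restricted to cubes, of arbitrary dimension, with their standard description.*

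*Proof.* For rational data and rational $\alpha$, the statement $\alpha<p^{(r)}$ is decidable by Tarski's theorem. So the rationals below the limit can be enumerated, which proves necessity.

Conversely, let $\alpha_r\uparrow\alpha$ be a computable sequence of rationals, and let $N\ge\alpha$ be an integer. Apply Theorem 5 to $\eta_r:=N-\alpha_r$, and replace $p$ by $p+Nq$. $\square$

*Example 3.* For rational data a finite $p^*$ is algebraic. The limit of (2) may nevertheless be $\pi$, or one of the noncomputable numbers of Specker [17]. $\square$

*Remark 2.* Computability is needed in Theorem 5. For rational data, the finite errors $p^*-p^{(r)}$ are algebraic numbers that can be computed from $r$. So Corollary 1 does not extend to rational coefficients.

## 6. Conclusions and discussion

Under Assumptions 1–3, the hierarchy (2) has error $O(\log^4r/r^2)$. We have shown that if Assumption 3 fails at a single point, the error may have the order of any positive nonincreasing sequence $\eta_r\to0$ with $\eta_r=O(\eta_{2r})$. If more common zeros are allowed, this happens on a standard cube. On that cube, no semi-algebraic condition on $p$ and $q$ characterizes convergence.

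In [9, Remark 3], Schmüdgen's theorem is offered as a way to weaken Assumption 1. Our instances show that the choice of certificate matters even when that assumption holds: products of constraints give finite convergence where (2) is arbitrarily slow or has the wrong limit.

The constructions rely on the absence of such products. They therefore say nothing about the ball described by its single quadratic inequality, where $\mathcal Q=\mathcal T$. We have not tried to minimize the dimension of the cube. We also do not know whether arbitrarily slow convergence can occur in fewer than five variables.
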